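# On the reconstruction error that atout tickets can force on an unbounded server: a square-root law for federated learning exchanges

Claude

*Autonomous unpublished manuscript*

**Keywords:** Federated learning; Selective encryption; Secure aggregation; Information-theoretic privacy

## Abstract

Selective encryption protects a small part of each Federated Learning (FL) update and sends the rest in the clear. This paper determines how much a given amount of protection can hide. We consider one aggregation of $N$ independent sub-Gaussian updates in dimension $p$, with honest clients and an honest-but-curious server of unbounded computing power. Privacy is the mean squared error of the server's best estimate of an update. First, we prove that in every interactive protocol with $K$ secret bits, this error exceeds the per-client error on the aggregate by at most $2.4\sqrt{Kp}$, for updates of unit scale. Second, we show that the square root is attained. For standard Gaussian updates and $N^2\le K\le p$, a two-pass protocol returns the exact sum and forces an error of order $\sqrt{Kp}$. For $K\ge 2N^2(1+\log_2p)$, we find the optimum up to an absolute constant for every nonsingular Gaussian covariance and every quadratic loss. Finally, we show that exact protocols in which each client speaks once force an error of only $O(K)$ at unit scale.

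## 1. Introduction

In FL, clients train a shared model by sending updates to a server, which needs only their sum. An individual update can reveal the data that produced it [2,3]. Adding noise protects the updates but damages the sum. Secure Aggregation (SA) [4] preserves the sum but processes every parameter cryptographically.

Bouayad et al. [1] proposed an intermediate route. Their Atout Ticket Learning (ATL) problem asks for the fewest parameters, called *atout tickets*, whose alteration changes the loss by $\epsilon$. Their Atout Ticket Protocol (ATP) sends those parameters through a Trusted Entity (TE) and the others in the clear. Other systems also encrypt a small selected part [5–7]. All of them rely on a little protection hiding a lot. This raises three questions.

- **RQ1.** How large a reconstruction error can $K$ protected bits force on a server that must learn the sum?
- **RQ2.** Within the architecture of ATP, can anything do better than protecting the most sensitive directions?
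- **RQ3.** Can another architecture do better with the same budget?

We answer them for quadratic losses and a computationally unbounded server. The impossibility results hold for independent sub-Gaussian updates, and the matching protocols for Gaussian or uniform sign updates.

### 1.1. Entropy vs. reconstruction error

An exact protocol with a $K$-bit key leaves the server at most $2^K$ candidates for the updates. This does not answer RQ1, because two candidates can be far apart. In ordinary encryption, one key bit gives maximal squared error on a symmetric source: send $X$ or $-X$ according to the key.

The same holds for a curator who knows all the updates $X_j$, assumed standard Gaussian. The curator can publish their sum $S$, together with the list $(X_j-S/N)_j$ multiplied by one secret sign. The server then estimates each update no better than it would from $S$ alone.

Any limit must therefore come from the updates being held by different clients. One might expect each protected bit to hide a bounded number of coordinates. We show that this is true when each client speaks once, and false when clients may speak twice.

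### 1.2. Paper contributions

- **A bound for all protocols** (Theorem 1). It allows any selection rule, coding, noise and amount of public interaction. The coordinates of an update may be dependent.
- **A matching protocol for Gaussian updates** (Theorem 2). Once $K\ge2N^2(1+\log_2p)$, it is optimal up to a constant independent of $N$, $p$, the covariance and the loss. Its TE only adds signs.
- **The limits of ATP** (Theorem 3). For Gaussian updates, protecting the most sensitive directions is optimal up to a constant within ATP's architecture. Exact one-pass protocols obey a bound with no square-root term.
- **A discrete protocol with explicit constants** (Theorem 4). For uniform sign updates, it attains the square-root rate asymptotically, and each client uploads only $p$ bits.

Section 2 sets up the model, and Section 3 states the main results. Section 4 describes the protocols, and Section 5 illustrates them. Section 6 reviews related work, and Section 7 concludes. Proofs are in Appendix A.

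## 2. Background

### 2.1. Updates and losses

There are $N\ge2$ clients. Client $j$ holds the update $m_j+\Gamma X_j\in\mathbb R^p$, where $m_j$ and the invertible matrix $\Gamma$ are public. The vectors $X_j$ are independent, centered and **sub-Gaussian**:

$$\mathbb E\,e^{u\cdot X_j}\le e^{|u|^2/2}\qquad\text{for all }u\in\mathbb R^p. \tag{1}$$

Here $u\cdot x$ and $|u|$ are Euclidean. The clients' laws may differ. Condition (1) implies that every coordinate has variance at most one. The **Gaussian case** is $X_j\sim\mathcal N(0,I_p)$.

An estimation error $e$ costs $e^\top He$, with $H$ positive semidefinite. For instance, $H$ may be the identity or the Gauss–Newton matrix of the model. Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $\Gamma^\top H\Gamma$, and set $\lambda_i=0$ for $i>p$. We call them the **sensitivities**. After a change of coordinates, the updates are the $X_j$ themselves and the loss is given by

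$$\langle x,y\rangle=\sum_i\lambda_ix_iy_i,\qquad \|x\|^2=\langle x,x\rangle.$$

The loss is **flat** if $\lambda_1=\dots=\lambda_p=1$. We write $S=\sum_jX_j$.

### 2.2. Protocols and threat model

In a **protocol of budget $K$**, the clients and the TE share a discrete key $\kappa$ of entropy at most $K$ bits, where $K$ is an integer. The key is independent of the updates. Each of these parties also has unlimited independent private coins.

The parties post public messages $W_1,\dots,W_T$ on a fixed schedule. A message is a measurable function of the speaker's update and coins, the key, and the earlier messages. Messages may be real-valued or empty, so adaptive speaking orders are included. The server may speak, but it does not know the key and its coins are public. We write $V_t=(W_1,\dots,W_t)$ and $V=V_T$.

The server sees $V$, knows the distributions and has unlimited computing power. As in [1], it follows the protocol and colludes with nobody.

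This model contains every protocol that sends at most $K$ bits in total over private channels, in slots of fixed length. To see this, encrypt each private bit with a fresh key bit and post the result. The ciphertexts are jointly independent of the updates and the other public messages.

A protocol is **exact** if $S$ is almost surely a function of $V$. It is **one-pass** if each client has a single turn.

It is of **ATP type with $k$-bit tickets** if it has the following form. Each client, using only its update and private or public coins, posts one upload and sends $k$ bits privately to the TE. The TE then posts a possibly randomized function of these tickets, of any length. Such a protocol is one-pass, with budget $Nk$.

### 2.3. Two standard facts

All variables take values in standard Borel spaces. Mutual information is measured in nats.

**Fact 1** (cf. [19]). If $\xi$ satisfies (1) and $\mathbb E|\eta|^2<\infty$, then
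$$|\mathbb E\,\xi\cdot\eta|\le\sqrt{2I(\xi;\eta)\,\mathbb E|\eta|^2}.$$

Under the product of the marginals, $\exp(t\,\xi\cdot\eta-t^2|\eta|^2/2)$ has mean at most one. The Donsker–Varadhan inequality gives $t\,\mathbb E\,\xi\cdot\eta-t^2\mathbb E|\eta|^2/2\le I(\xi;\eta)$. Optimizing over $t$ proves the claim.

**Fact 2** (cf. [16,17]). Split the parties into two camps, and let $Z_A,Z_B$ collect their updates and coins. Then $Z_A$ and $Z_B$ are independent given $(\kappa,V_t)$, for every $t$.

This holds at $t=0$. If camp $A$ posts $W_t$, then
$$I(Z_A;Z_B\mid\kappa,V_t)\le I(Z_A,W_t;Z_B\mid\kappa,V_{t-1})=I(Z_A;Z_B\mid\kappa,V_{t-1}).$$
The other case is symmetric.

## 3. Atout tickets against an optimal server

### 3.1. The problem

ATL measures the damage done by a mask. A curious server will try to undo that damage, so we measure what remains after its best attempt. Define the **reconstruction error** and the **aggregation error** by

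$$\mathcal P=\frac1N\sum_{j=1}^N\mathbb E\big\|X_j-\mathbb E[X_j\mid V]\big\|^2,\qquad
\mathcal E=\frac1N\,\mathbb E\big\|S-\mathbb E[S\mid V]\big\|^2.$$

Exact protocols have $\mathcal E=0$.

**Problem 1.** Given $\epsilon>0$, find the least budget of an exact protocol with $\mathcal P\ge\epsilon\sum_i\lambda_i$.

The answer involves two quantities:

$$\Lambda(K)=\sum_{i\le K}\lambda_i,\qquad
\Phi(K)=\Lambda(K)+\Big(K\sum_{i>K}\lambda_i^2\Big)^{1/2}.$$

Throughout, $c\in(0,1]$ denotes an absolute constant whose value may change.

### 3.2. Main results

**Theorem 1 (All protocols).** *For independent updates satisfying (1), every protocol of budget $K$ satisfies*

$$\mathcal P\le\mathcal E+\gamma_N\Big(K\sum_i\lambda_i^2\Big)^{1/2}
\qquad\text{and}\qquad
\mathcal P\le\mathcal E+2.4\,\Phi(K),$$

*where $\gamma_N=(N-1)\sqrt{2\ln2/\lfloor N^2/4\rfloor}<2.4$.*

**Proof.** See Appendix A.2. □

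At $K=0$, all reconstruction error is paid for by aggregation error, as with local noise. The last term bounds what protection can add.

**Theorem 2 (Two passes suffice).** *In the Gaussian case, if $K\ge2N^2(1+\log_2p)$, some exact protocol of budget $K$ has*
$$\mathcal P\ge c\,\Phi(K).$$
*For the flat loss and $N^2\le K\le p$, some exact protocol of budget $K$ has $\mathcal P\ge c\sqrt{Kp}$.*

*In both protocols each client has at most two turns. Both can also be run without a shared key, with at most $K$ bits in total sent privately to the TE.*

**Proof.** See Appendix A.3. □

In the first range, the optimum over all exact protocols is therefore $\Theta(\Phi(K))$. The first term of $\Phi$ counts the most sensitive directions. The second comes from all the remaining directions and can be much larger.

**Theorem 3 (One pass does not suffice).** *Let the updates be independent and satisfy (1).*

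1. *Every exact one-pass protocol of budget $K$ has $\mathcal P\le13\,\Lambda(K)$.*
2. *Every exact protocol of ATP type with $k$-bit tickets has $\mathcal P\le7\,\Lambda(k)$.*
3. *In the Gaussian case, an exact protocol of ATP type with $k$-bit tickets achieves $\mathcal P\ge c\,\Lambda(k)$, by protecting one sign in each of the $k$ most sensitive directions.*

**Proof.** See Appendix A.4. □

**Corollary 1 (Minimum ticket size).** *Consider Gaussian updates, the flat loss and $N/\sqrt p\le\epsilon\le c$. The solution of Problem 1 is*
$$K=\Theta(\epsilon^2p).$$
*Among protocols of ATP type, the least total ticket size is $\Theta(N\epsilon p)$. All constants are absolute.*

**Proof.** Theorem 1 gives $K\ge\epsilon^2p/6$. Theorem 2 applies with $K=\lceil\epsilon^2p/c^2\rceil$, which lies in $[N^2,p]$. The last claim follows from parts 2 and 3 of Theorem 3, since $\Lambda(k)=\min(k,p)$. □

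## 4. Interactive atout ticket protocols

In both protocols, the clients agree in public on long vectors along which two of them have undisclosed signs. Each client posts its update with these components masked. The signs are its atout tickets.

### 4.1. Sign sums

Suppose two clients hold signs $s,s'\in\{\pm1\}$. A **sign sum** reveals $s+s'$ and nothing else.

With a fresh key sign $z$, the clients post $sz$ and $s'z$. The TE posts $z$ if these agree. The resulting view determines $s+s'$. It is also a function of $s+s'$ and the independent uniform sign $sz$, so it reveals nothing more.

Alternatively, the clients send their signs privately to the TE, which posts the sum. A sign sum thus costs one key bit or two private bits.

### 4.2. The subspace protocol

Algorithm 1 involves $M$ *hosts* and $M$ *guests* with standard Gaussian updates in $\mathbb R^{w^2}$. The positive integers $M,w$ satisfy $2(M-1)\le w$. We write $X^{\rm h}_b$ for the update of host $b$ and $X^{\rm g}_a$ for that of guest $a$. Projections are Euclidean.

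> **Algorithm 1: Subspace protocol**
>
> 1. For $b=1,\dots,M$, host $b$ projects its update onto $(U_1+\dots+U_{b-1})^\perp$, obtaining $\xi_b$. It posts a uniformly random $w$-dimensional subspace $U_b$ of that complement containing $\xi_b$.
> 2. For $a=1,\dots,M$, guest $a$ projects its update onto each space $U_b\cap\{v_{1b},\dots,v_{a-1,b}\}^\perp$. It writes the projection as $s_{ab}v_{ab}$, with a fresh uniform private sign $s_{ab}$. It posts the vectors $v_{ab}$ and the masked update $X^{\rm g}_a-\sum_bs_{ab}v_{ab}$.
> 3. Each host $b$ sets $s'_{ab}=\operatorname{sign}(X^{\rm h}_b\cdot v_{ab})$ and posts $X^{\rm h}_b-\sum_as'_{ab}v_{ab}$.
> 4. Each pair $(a,b)$ performs a sign sum. The server adds the masked updates and $\sum_{a,b}(s_{ab}+s'_{ab})v_{ab}$.

The output is the exact sum. After step 1, a host's energy, of order $w^2$, is spread over only $w$ directions. Its component along $v_{ab}$ therefore has squared length of order $w$, as does the guest's. This allows one sign sum to hide an energy of order $w$.

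**Lemma 1.** *Algorithm 1 uses $M^2$ sign sums, and each participant's update $X$ satisfies $\mathbb E|X-\mathbb E[X\mid V]|^2\ge cMw$.*

**Proof.** See Appendix A.3. □

### 4.3. The butterfly protocol

Now let the updates be independent and uniform on $\{\pm1\}^p$. Algorithm 2 maintains a public list of entries $(v,A)$, where $v$ is a vector and $A$ is a set of clients. Each $j\in A$ holds a sign $s_{j,v}$. At all times, $X_j$ is a public vector plus the sum of its terms $s_{j,v}v$.

> **Algorithm 2: Butterfly protocol with $r$ levels**
>
> 1. Start with the entries $(e_i,\{1,\dots,N\})$ for the standard basis vectors $e_i$.
> 2. Repeat $r$ times:
>    - Pair entries that have the same set $A$. If one is left over for a given $A$, post its signs and remove it.
>    - For each pair $(v,A),(v',A)$, every $j\in A$ posts $s_{j,v}s_{j,v'}$. Let $A_\pm$ be the set of clients that post $\pm1$.
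>    - Replace the pair by $(v+v',A_+)$ and $(v-v',A_-)$. Client $j$ keeps the sign $s_{j,v}$.
> 3. Perform sign sums on the entries with $|A|=2$, up to $K$ of them. Post all remaining signs.

**Theorem 4 (Sign updates).** *Fix $N\ge2$ and $r$ with $2^r\ge N$. Put $q=\binom N24^{-r}(1-2^{-r})^{N-2}$ and $K=\lfloor qp\rfloor$. For uniform sign updates and the flat loss, Algorithm 2 is exact, has budget $K$, and makes each client post $p$ bits. As $p\to\infty$,*

$$\frac{\mathcal P}{\sqrt{Kp}}\longrightarrow\sqrt{\frac{N-1}{2N}}\,(1-2^{-r})^{(N-2)/2}>0.42.$$

**Proof.** See Appendix A.5. □

## 5. Numerical illustration

Table 1 evaluates the formulas for two clients with uniform sign updates, as $p\to\infty$. It reports no experiments. The baseline spends each key bit on the sign sum of one coordinate, which gives $\mathcal P=K/2$.

**Table 1.** Relative reconstruction error $\mathcal P/p$ with exact aggregation.

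| Levels $r$ | Budget $K/p$ | Coordinate selection | Algorithm 2 | Bound of Theorem 1 |
|---|---|---|---|---|
| 2 | 6.25% | 3.1% | 12.5% | 29.4% |
| 4 | 0.39% | 0.20% | 3.1% | 7.4% |
| 7 | 0.0061% | 0.0031% | 0.39% | 0.92% |

In the last row, interaction improves on coordinate selection by a factor of 128. Even so, every exact protocol with that budget lets the server recover more than 99% of the variance of the average client's update.

## 6. Related work

### 6.1. Selective encryption and reconstruction

The bound in [1] relates the size of a mask to the change in a network's output. It does not bound the error of a server that tries to remove the mask, and ATP is evaluated experimentally against specific attacks. Related designs include FedML-HE [5], HADES [6] and BlockGuard [7].

Wang et al. [8] and Liu et al. [9] prove reconstruction bounds for particular random networks and defenses. Their target is the training data. Ours is the update, and we optimize over all protocols.

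### 6.2. Information-theoretic secure aggregation

Zhao and Sun [10] show that perfectly secure summation over a finite field requires a total key as long as $N-1$ inputs. Chou and Kliewer [11] trade shared randomness against leakage measured by mutual information. Recent work treats the protection of prescribed linear functions [12,13].

These results concern entropy. As Section 1.1 explains, a low residual entropy does not give the server an accurate estimate. Distortion as a measure of secrecy was studied for ciphers by Yamamoto [14] and by Schieler and Cuff [15]. The latter stress that a negligible key rate can force maximal distortion, and that this guarantee is fragile. Theorem 1 shows that, in exact aggregation with the flat loss, even this weak guarantee requires $\Omega(p)$ key bits. We know of no earlier reconstruction bound for arbitrary interactive aggregation, or of the square-root law.

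### 6.3. Origins of the techniques

Independent posterior samples, called replicas, are standard in Bayesian inference [20]. Combining the two sides of different executions is in the spirit of the cut-and-paste lemma [21]. Posting parities of pairs and keeping the agreements is the advantage distillation step of Gander and Maurer [18]. The expression $\Phi$ also governs the tails of Rademacher sums [22]. What is new here is the replica inequality of Lemma 2, the subspace protocol, and the use of distillation to lengthen the vector protected by one ticket.

## 7. Conclusion

For independent Gaussian updates, quadratic loss and $K\ge2N^2(1+\log_2p)$, the largest reconstruction error compatible with exact aggregation is of order $\Phi(K)$. Sensitivity-based selection is optimal up to a constant within ATP's architecture, but two passes can do much better. The upper bounds hold for all $K$ and $N$ and all independent sub-Gaussian updates.

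The results have four limitations.

- The server is computationally unbounded. Under cryptographic assumptions, short keys suffice to hide everything except the sum [4,23].
- The protocols guarantee squared error on updates, without collusion. They do not give differential privacy.
- Algorithm 1 posts real-valued subspaces, which increases public traffic, and its constant is far from optimized.
- For $K<N^2$ with $N$ growing, we have not determined whether Theorem 1 is tight.

## Appendix A. Proofs of the main results

### A.1. Notations and the replica inequality

Let $X=(X_1,\dots,X_N)$. A **replica** $(X',\kappa')$ is drawn from the law of $(X,\kappa)$ given $V$, independently of $(X,\kappa)$ given $V$. Exchanging the original and the replica preserves their joint law with $V$. Put $\Delta_j=X_j-X'_j$ and $\hat X_j=\mathbb E[X_j\mid V]$. Conditional independence gives

$$\mathbb E\langle X_i,X'_j\rangle=\mathbb E\langle\hat X_i,\hat X_j\rangle,\qquad
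\mathbb E\|X_j-\hat X_j\|^2=\mathbb E\langle X_j,\Delta_j\rangle=\tfrac12\mathbb E\|\Delta_j\|^2. \tag{2}$$

Both $\mathcal P$ and $\mathcal E$ are linear in the sensitivities. The first $n$ coordinates contribute at most $\Lambda(n)$ to $\mathcal P$, and a nonnegative amount to $\mathcal E$. To **truncate at $n$** means to account for them in this way and then set their sensitivities to zero.

**Lemma 2.** *For every partition of the clients into sets $A$ and $B$,*
$$I(X_A;X'_B)\le I(\kappa;V)\le K\ln2.$$

**Proof.** Place the TE and the server in camp $A$. Let $J_t=I(X_A;X'_B\mid V_t)$. By construction, $J_T=0$.

Suppose camp $A$ posts $W_t$. The chain rule gives
$$J_{t-1}\le I(X_A,W_t;X'_B\mid V_{t-1})=I(W_t;X'_B\mid V_{t-1})+J_t.$$
The pairs $(V,X'_B)$ and $(V,X_B)$ have the same law. Hence
$$I(W_t;X'_B\mid V_{t-1})=I(W_t;X_B\mid V_{t-1})\le I(W_t;\kappa\mid V_{t-1})+I(W_t;X_B\mid V_{t-1},\kappa).$$
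The last term is zero by Fact 2, because $W_t$ is a function of $(Z_A,\kappa,V_{t-1})$.

If camp $B$ posts $W_t$, the same argument applies with the roles of $X_A$ and $X'_B$ exchanged. In either case,
$$J_{t-1}\le J_t+I(W_t;\kappa\mid V_{t-1}).$$
Iterating backward from $J_T=0$ gives $J_0\le I(\kappa;V)$. □

### A.2. Proof of Theorem 1

The updates are independent and centered, so $\mathbb E\|S\|^2=\sum_j\mathbb E\|X_j\|^2$. Therefore

$$N\mathcal P=\sum_j\mathbb E\|X_j\|^2-\sum_j\mathbb E\|\hat X_j\|^2,\qquad
N\mathcal E=\sum_j\mathbb E\|X_j\|^2-\mathbb E\Big\|\sum_j\hat X_j\Big\|^2.$$

Subtracting and using (2),

$$N(\mathcal P-\mathcal E)=\sum_{i\ne j}\mathbb E\langle X_i,X'_j\rangle. \tag{3}$$

Take a partition with $|A|=a=\lfloor N/2\rfloor$ and $|B|=b=N-a$. Put
$$\xi=a^{-1/2}\sum_{i\in A}X_i,\qquad \eta=\operatorname{diag}(\lambda)\sum_{j\in B}X'_j.$$
The vector $\xi$ satisfies (1). Since $X'$ has the law of $X$, we have $\mathbb E|\eta|^2\le b\sum_l\lambda_l^2$. Lemma 2 gives $I(\xi;\eta)\le K\ln2$. By Fact 1,

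$$\sum_{i\in A,\,j\in B}\mathbb E\langle X_i,X'_j\rangle\le\Big(2ab\,K\ln2\sum_l\lambda_l^2\Big)^{1/2}.$$

Average over all such partitions. Each ordered pair $i\ne j$ lies in $A\times B$ with probability $ab/(N(N-1))$. With (3), this yields

$$\mathcal P-\mathcal E\le\frac{N-1}{\sqrt{ab}}\Big(2K\ln2\sum_l\lambda_l^2\Big)^{1/2}.$$

This is the first inequality. Since $ab=\lfloor N^2/4\rfloor\ge(N-1)^2/4$, we have $\gamma_N\le2\sqrt{2\ln2}<2.4$.

The argument did not use the ordering of the sensitivities. Applying it after truncation at $K$ gives the second inequality. □

### A.3. Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Fix a guest $a$ and a host $b$. Write $v=v_{ab}$, $s=s_{ab}$, $s'=s'_{ab}$ and $\xi=\xi_b$. The host projects onto a space of dimension $D=w^2-(b-1)w$. The guest projects onto one of dimension $w'=w-a+1$. The condition $2(M-1)\le w$ gives

$$\max(w,w^2/2)\le D\le w^2,\qquad w/2\le w'\le w.$$

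*Step 1: the posterior after steps 1 and 2 of the algorithm.* By rotational invariance, given the posted subspaces, the direction of $\xi$ is uniform in $U_b$. Its squared length is independent of the direction and has law $\chi^2_D$. Its density on $U_b$ is therefore

$$f(x)\propto|x|^{D-w}e^{-|x|^2/2}.$$

The remainder $X^{\rm h}_b-\xi$ is conditionally independent of $\xi$. The guests' messages depend on the hosts only through the subspaces, so they do not change these laws.

Each guest projects onto mutually orthogonal spaces chosen independently of its update. Its projections and its remainder are thus independent and symmetric, given those spaces. Consequently, given all messages of steps 1 and 2, the guests' signs are independent, uniform, and independent of the hosts' updates. Also, $|v|^2$ has law $\chi^2_{w'}$.

*Step 2: two candidates.* Let $t=\xi\cdot v/|v|^2$, so that $s'=\operatorname{sign}t$. Give the server, in addition to $V$:

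- every guest sign except $s$;
- the updates of all the other hosts;
- the component of $X^{\rm h}_b$ orthogonal to $v$.

This can only reduce its error. The vectors $v_{a'b}$ are mutually orthogonal, so the extra information determines every host sign except $s'$. The only further information in steps 3 and 4 is then the pair $(t-s',\,s+s')$.

If $|t|<2$ and $s=-s'$, exactly two values of $(t,s)$ are consistent with this pair. They are $(t,s)$ and $(t-2s',-s)$, with likelihood ratio
$$R=f(\xi-2s'v)/f(\xi).$$
Both $s$ and $t$ then have conditional variance $4R/(1+R)^2$. This is at least $R$ when $R\le1$.

*Step 3: an event of constant probability.* Let $\alpha$ be the angle between $\xi$ and $v$. By Step 1, the following four events are independent:

$$\max(D/2,\,D-\sqrt D)\le|\xi|^2\le D,\qquad w'\le|v|^2\le2w',\qquad\cos^2\alpha\le w'/D,\qquad s=-s'.$$

Each has probability at least $c$.

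- The first two have positive probability in every dimension, with positive limits by the central limit theorem.
- The third is certain if $w=1$. For $w\ge2$ it contains $\{w\cos^2\alpha\le1/2\}$. This event has positive probability, tending to $\Pr(\chi_1^2\le1/2)$.
- The fourth has probability $1/2$.

On their intersection, $t^2=|\xi|^2\cos^2\alpha/|v|^2\le1$. Hence

$$|\xi-2s'v|^2-|\xi|^2=4|v|^2(1-|t|)\in[0,8w].$$

Every $u$ between these two squared lengths satisfies $D-w\le u\le D+8w$ and $u\ge w^2/4$. As a function of $u=|x|^2$, the logarithm of $f$ has derivative
$$\frac{D-w-u}{2u}\in[-18/w,\,0].$$
Thus $e^{-144}\le R\le1$.

*Step 4: summing over directions.* The components of the guest and the host along $v/|v|$ are $s|v|$ and $t|v|$. By Steps 2 and 3, the mean squared error on each is at least $cw$. Each participant has $M$ such directions, which are orthogonal and determined by $V$. Adding their contributions proves the lemma. □

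**Lemma 3.** *Let $d\ge1$ and $K_0\ge N^2$. For standard Gaussian updates in $\mathbb R^d$, an exact two-pass protocol with at most $K_0/4$ sign sums has average Euclidean reconstruction error at least $c\min(d,\sqrt{K_0d})$.*

**Proof.** Unused coordinates, and the updates of unused clients, are posted in the clear.

Suppose $d\ge N^2$. Put
$$K_1=\min(K_0,d),\quad n=\lfloor K_1/N^2\rfloor,\quad w=\lfloor\sqrt{d/n}\rfloor,\quad M=\lfloor N/2\rfloor.$$
Then $n\ge1$, $nw^2\le d$ and $w\ge N$. Run Algorithm 1 independently on $n$ disjoint groups of $w^2$ coordinates. This uses $nM^2\le K_0/4$ sign sums. At least half of the clients have error at least $cnMw$, which is of order $N\sqrt{nd}$ and hence of order $\sqrt{K_1d}$.

Suppose $d<N^2$. Put $w=\lfloor\sqrt d\rfloor$ and $M=\lceil w/2\rceil$. Then $2(M-1)\le w$ and $2M\le N$. Form $\lfloor N/(2M)\rfloor$ teams of $2M$ clients, which cover at least half of the clients. Each team runs Algorithm 1 on $w^2$ coordinates. This uses at most $NM/2\le N^2/4$ sign sums. Each participant has error at least $cMw$, which is of order $d$.

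In both cases, let each team consist of consecutive clients, with its hosts first. Steps 1 and 2 then fit in one pass in the order $1,\dots,N$. The clients' remaining messages fit in a second pass. □

**Proof of Theorem 2.** The flat case is Lemma 3 with $d=p$ and $K_0=K$.

For the general case, let $l$ range over $0,\dots,\lfloor\log_2p\rfloor$ and put $\mu_l=\lambda_{2^l}$. Define coordinate groups $G_0=\{1\}$ and $G_l=\{2^{l-1}+1,\dots,2^l\}$ for $l\ge1$. Group $G_l$ has at least $2^{l-1}$ coordinates, each of sensitivity at least $\mu_l$. Set

$$Q_1=\sum_{2^l\le K}2^l\mu_l,\qquad Q_2=\sum_{2^l>K}2^l\mu_l^2.$$

For $2^l\le i<2^{l+1}$ we have $\lambda_i\le\mu_l$. Hence $\Lambda(K)\le Q_1$ and $\sum_{i>K}\lambda_i^2\le K\lambda_K^2+Q_2$. Since $K\lambda_K\le\Lambda(K)$,

$$\Phi(K)\le2Q_1+\sqrt{KQ_2}. \tag{4}$$

Allocate the budget through

$$k_l=\begin{cases}2^l/8,&2^l\le K,\\ K2^l\mu_l^2/(4Q_2),&2^l>K,\end{cases}$$

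where the second value is zero if $Q_2=0$. Then $\sum_lk_l\le K/2$ and $k_l\le2^{l-1}$.

Apply Lemma 3 to each $G_l$, in parallel, with $K_0=N^2+\lfloor k_l\rfloor\ge k_l$. Post the remaining coordinates in the clear. By the assumption on $K$, these values of $K_0$ sum to at most $K$. The protocol therefore uses at most $K/4$ sign sums, which fits the budget in either implementation of Section 4.1.

The groups are independent, so

$$\mathcal P\ge c\sum_l\mu_l\sqrt{k_l2^{l-1}}=c\Big(\frac{Q_1}4+\sqrt{\frac{KQ_2}8}\Big).$$

Together with (4), this proves the theorem. □

### A.4. Proof of Theorem 3

**Part 1.** Truncate at $K$, so that every sensitivity is at most $\nu=\lambda_{K+1}$. Since $K\nu\le\Lambda(K)$, it suffices to prove $\mathcal P\le12K\nu$ for the truncated loss.

Number the clients in speaking order. Let $V^{(j)}$ be the transcript just before client $j+1$ speaks, and let $V^{(N)}=V$.

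Given $(V,\kappa)$, the vectors $X_j$ and $S-X_j$ are independent by Fact 2, and their sum is fixed. Both are therefore constant. Given $(V^{(j)},\kappa)$, the later messages depend only on the other parties' data, so they are independent of $X_j$. It follows that $X_j$ is a function of $(V^{(j)},\kappa)$. The replica $X'_j$ is the same function of $(V^{(j)},\kappa')$.

Let $I_j=I(X_j;V^{(j-1)},\kappa,\kappa')$. Since $X_j$ is independent of $(V^{(j-1)},\kappa)$,
$$I_j=I(X_j;\kappa'\mid V^{(j-1)},\kappa)\le I(V^{(j)};\kappa'\mid V^{(j-1)},\kappa).$$
The chain rule gives $\sum_jI_j\le K\ln2$.

Put $d_j=\Delta_1+\dots+\Delta_j$, $a_j=\mathbb E\|d_j\|^2$ and $a=\max_ja_j$. We have $a_0=0$, and exactness gives $a_N=0$. Exchanging the original and the replica shows that $\mathbb E\langle X'_j,d_{j-1}\rangle=-\mathbb E\langle X_j,d_{j-1}\rangle$. Thus

$$a_j-a_{j-1}=\mathbb E\|\Delta_j\|^2+4\,\mathbb E\langle X_j,d_{j-1}\rangle. \tag{5}$$

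The vector $d_{j-1}$ is a function of $(V^{(j-1)},\kappa,\kappa')$. Fact 1 with $\eta=\operatorname{diag}(\lambda)d_{j-1}$ gives $|\mathbb E\langle X_j,d_{j-1}\rangle|\le\sqrt{2I_j\nu a}$. By Cauchy–Schwarz,

$$4\sum_j|\mathbb E\langle X_j,d_{j-1}\rangle|\le\sqrt{aL},\qquad\text{where }L=32\nu NK\ln2.$$

Summing (5) over the indices after a maximizer of $a_j$ gives $a\le\sqrt{aL}$, so $a\le L$. Summing (5) over all indices then gives $\sum_j\mathbb E\|\Delta_j\|^2\le L$. By (2),
$$\mathcal P\le L/(2N)=16K\nu\ln2\le12K\nu.$$

**Part 2.** Condition on the public coins and truncate at $k$, with $\nu=\lambda_{k+1}$. Let $Y_j$ be the upload of client $j$, let $\tau_j$ be its ticket, and let $Z$ be the TE's message. Draw a replica $(X',\tau')$ given $V=(Y,Z)$. The identities (2) still hold.

Fix $j$ and put $O=(X_{-j},Y_{-j},Z)$, where $-j$ denotes the other clients. Given $\tau_j$, the pair $(X_j,Y_j)$ is independent of $O$. This has two consequences.

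First, $I(X_j;O,\tau_j)\le k\ln2$. Hence $I(X_j;O,\tau_j,\tau'_j)\le2k\ln2$.

Second, the law of $X_{-j}$ given $(V,\tau_j)$ depends only on $(Y_{-j},Z,\tau_j)$. The law of $X'_{-j}$ given $(X,\tau,V,\tau'_j)$ therefore depends only on $(Y_{-j},Z,\tau'_j)$. In particular, $X'_{-j}$ is independent of $X_j$ given $(O,\tau_j,\tau'_j)$.

By exactness, $\Delta_j=\sum_{i\ne j}(X'_i-X_i)$, which is a function of $(O,X'_{-j})$. The two consequences give $I(X_j;\Delta_j)\le2k\ln2$. Writing $e_j=\mathbb E\|X_j-\hat X_j\|^2$, we obtain from (2) and Fact 1 that

$$e_j\le\sqrt{2\cdot2k\ln2\cdot\nu\cdot2e_j}.$$

Thus $e_j\le8k\nu\ln2\le6\Lambda(k)$. Restoring the first $k$ coordinates gives $\mathcal P\le7\Lambda(k)$.

**Part 3.** Pair the clients, leaving out at most one. For each $i\le\min(k,p)$, a paired client posts $X_{j,i}-\operatorname{sign}X_{j,i}$ and sends the sign to the TE. The TE posts the sum of each pair of signs. Everything else is posted in the clear, so the protocol is exact.

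With constant probability, the two values in a pair lie in $(-2,2)$ and have opposite signs. Two candidates then remain. They differ by $2$ for each client, and their likelihood ratio lies in $[e^{-4},e^4]$. Coordinate $i$ therefore contributes at least $c\lambda_i$ to $\mathcal P$. □

### A.5. Proof of Theorem 4

The identity $sv+s'v'=s(v+ss'v')$ preserves the representation of each update. The protocol is therefore exact. Each bit posted by a client accounts for one of its $p$ initial signs.

By induction, after $l$ levels the listed vectors are orthogonal and have squared length $2^l$. Given the transcript, the retained signs are independent and uniform, because $s$ is independent of $ss'$.

Each pair of entries with set $A$ produces two entries. Each of their sets is a uniformly random subset of $A$, and different pairs split independently. At most $2^N$ entries are removed per level. By the law of large numbers and induction on $l$, the number of entries with set $A$ after $l\ge1$ levels, divided by $p$, converges in probability to

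$$2^{-l|A|}(1-2^{-l})^{N-|A|}.$$

The expected number of sign sums is thus $K-o(p)$.

Each sign sum equals zero with probability $1/2$. In that case it leaves an error of $2^r$ for each of two clients. Otherwise it leaves none. Hence $\mathcal P=2^r(K-o(p))/N$, and

$$\frac{\mathcal P}{\sqrt{Kp}}\longrightarrow\frac{2^r\sqrt q}N=\sqrt{\frac{N-1}{2N}}\,(1-2^{-r})^{(N-2)/2}.$$

For $2^r\ge N$, the limit is at least $(1-1/N)^{(N-1)/2}/\sqrt2\ge1/\sqrt{2e}>0.42$. □

## References

[1] Bouayad A, Akallouch M, El Mahdaouy A, Alami H, Berrada I. On the atout ticket learning problem for neural networks and its application in securing federated learning exchanges. J Inf Secur Appl 2024, article 103891.

[2] Zhu L, Liu Z, Han S. Deep leakage from gradients. NeurIPS 2019.

[3] Geiping J, Bauermeister H, Dröge H, Moeller M. Inverting gradients: how easy is it to break privacy in federated learning? NeurIPS 2020.

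[4] Bonawitz K, et al. Practical secure aggregation for privacy-preserving machine learning. ACM CCS 2017.

[5] Jin W, et al. FedML-HE: an efficient homomorphic-encryption-based privacy-preserving federated learning system. arXiv:2303.10837.

[6] Kaynak EB, Bayramoglu K, Sav S. HADES: privacy-preserving federated learning via selective feature encryption and hybrid model fusion. arXiv:2606.22928.

[7] Barrak A. BlockGuard: serverless selective homomorphic encryption for federated learning. arXiv:2612.00377.

[8] Wang Z, Lee JD, Lei Q. Reconstructing training data from model gradient, provably. arXiv:2212.03714.

[9] Liu S, Wang Z, Chen Y, Lei Q. Data reconstruction attacks and defenses: a systematic evaluation. arXiv:2402.09478.

[10] Zhao Y, Sun H. Secure summation: capacity region, groupwise key, and feasibility. IEEE Trans Inf Theory 2024.

[11] Chou RA, Kliewer J. Private sum computation: trade-off between shared randomness and privacy. IEEE ISIT 2024.

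[12] Yuan X, Sun H. Vector linear secure aggregation. arXiv:2502.09817.

[13] Hu L, Ulukus S. On the capacity region of individual key rates in vector linear secure aggregation. arXiv:2601.03241.

[14] Yamamoto H. Rate-distortion theory for the Shannon cipher system. IEEE Trans Inf Theory 1997.

[15] Schieler C, Cuff P. Rate-distortion theory for secrecy systems. IEEE Trans Inf Theory 2014.

[16] Maurer UM. Secret key agreement by public discussion from common information. IEEE Trans Inf Theory 1993.

[17] Ahlswede R, Csiszár I. Common randomness in information theory and cryptography. I. Secret sharing. IEEE Trans Inf Theory 1993.

[18] Gander MJ, Maurer UM. On the secret-key rate of binary random variables. IEEE ISIT 1994.

[19] Russo D, Zou J. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.

[20] Zdeborová L, Krzakala F. Statistical physics of inference: thresholds and algorithms. Adv Phys 2016.

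[21] Bar-Yossef Z, Jayram TS, Kumar R, Sivakumar D. An information statistics approach to data stream and communication complexity. J Comput Syst Sci 2004.

[22] Montgomery-Smith SJ. The distribution of Rademacher sums. Proc Amer Math Soc 1990.

[23] Bell-Clark J, Gascón A, Li B, Raykova M, Schoppmann P. Willow: secure aggregation with one-shot clients. CRYPTO 2025.
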